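# Byzantine-Robust and Communication-Efficient Distributed Training: A Square-Root Law for One-Round Gradient Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one round of distributed training (DT) in which each of $N$ devices evaluates $d$ gradients, with arbitrary overlap, and uploads $B$ bits. An adversary who sees all data and all randomness of the round then replaces a constant fraction, less than one half, of the messages. The gradients are $Q$-dimensional and lie within a bounded distance of their mean, and the dataset is larger than the total load by a sufficient constant factor. When $d$ and $B/(1+Q/N)$ are at least polylogarithmic, we determine the minimax error of the aggregated gradient over all encoders and decoders, up to logarithmic factors: the $N$ devices are worth $\min\{N,\,NB/Q,\,\sqrt{NB},\,d\}$ trusted devices. If each device sends one weighted sum of its gradients, as in the usual gradient codes, the answer is $\min\{\sqrt N,\,d\}$, whatever the dimension and precision. Thus, for $Q,d\ge N$, messages about as long as one gradient allow a nearly linear speedup that these codes cannot reach. For $Q\ge N^2$ we attain it in polynomial time.

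## I. Introduction

The purpose of distributed training (DT) is to obtain a better gradient from many devices than one device could compute in the same time. Suppose that individual gradients deviate from their mean by at most $\beta$. One trusted device that averages $d$ random gradients has mean squared error at most $\beta^2/d$, and $N$ trusted devices have error at most $\beta^2/(Nd)$. We call the factor by which a method improves on $\beta^2/d$ its *speedup*.

The first obstacle to a large speedup is the presence of Byzantine devices. When a constant fraction of the devices is Byzantine, robust aggregation of disjoint batches has constant speedup in the worst case [2]. Exact gradient codes such as DRACO [7] also have constant speedup, because every gradient must be computed by a constant fraction of all devices.

The second obstacle is the uplink. Voting over many small, overlapping blocks limits the damage that any set of devices can do [9], but each device must then upload one vector per block. DETOX [8] uploads a single vector, but it needs the Byzantine set to be independent of the task assignment.

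Li, Allouah, Guerraoui, Skoglund and Xiao [1] address both obstacles with a moderate amount of redundancy. In their methods, LAD and Com-LAD, each device sends one possibly compressed average of $d$ gradients, and the Byzantine devices may change in every iteration. For a constant Byzantine fraction and $d\le N/2$, their bound on the aggregation error is still at least of order $\beta^2/d$. This leaves open how much any code can gain from a given load and message length.

**Contributions.** We answer this question for one-round methods and an adversary who chooses the Byzantine set after seeing the round. Let $\alpha$ be the Byzantine fraction, bounded away from $1/2$. All results assume uniformly bounded heterogeneity. The lower bounds also assume at least $CNd$ data subsets, for a large constant $C$.

1. **A code for every message length.** If $d$ and $B/(1+Q/N)$ are at least polylogarithmic, compressive spectral anchor coding (Com-SAC) has error
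$$
\tilde O\!\left(\frac{\beta^2}{d}\Big[\frac1N+\frac{Q}{NB}+\frac{\alpha}{\sqrt{NB}}+\frac{\alpha^2}{d}\Big]\right). \tag{1}
$$
2. **A converse for arbitrary encoders.** Bound (1) is optimal up to logarithmic factors when $\alpha$ is constant, and for every $\alpha$ when $B\ge Q$. In particular, linear speedup requires about $\alpha^2N$ bits from each device, even for a scalar model.
3. **The limit of the usual gradient codes.** If each device sends one weighted sum of gradients, the optimal speedup for constant $\alpha$ and at least logarithmic $d$ is $\tilde\Theta(\min\{\sqrt N,d\})$. Com-SAC reaches $\tilde\Omega(N)$ with $\tilde O(Q)$ bits once $Q,d\ge N$.
4. **An efficient method for large models.** For $Q\ge N^2$ and $d\ge N$ (and at least logarithmic), a simpler method, SAC, has speedup $\tilde\Omega(N)$ with $\tilde O(Q)$ bits and runs in polynomial time.

We also derive a convergence bound for smooth non-convex training. The paper is theoretical. The Com-SAC decoder uses exhaustive search, and the converse does not cover protocols with several rounds of interaction.

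## II. Related Work

### A. Byzantine-Robust DT

**Robust aggregation rules.** Trimmed means and nearest neighbor mixing are analyzed in [2], [3]. The filter CAF [4] has an error governed by the largest eigenvalue of the honest covariance, and SAC uses it as a subroutine. The Com-SAC decoder applies the resilience principle of Steinhardt, Charikar and Valiant [5]. The idea of treating high-variance directions separately appears in [6].

**Gradient coding.** DRACO [7] tolerates $s$ Byzantine devices with replication $2s+1$. Interaction and server-side computation lower this to $s+1$; see [10]. DETOX [8] combines voting with robust aggregation. ByzShield [9] votes over an expander assignment against an omniscient adversary, and we use the same kind of assignment. Voting of this kind accounts for the terms of (1) that do not involve $B$. Our subject is the dependence on $B$.

### B. Communication-Efficient DT

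Ye and Abbe [11] trade replication for shorter messages under stragglers, and [12] studies approximate linear codes of this kind. Lower bounds for estimation from $B$-bit messages [13], [14] assume that different devices hold independent samples, which fails under redundancy. We keep from this literature the idea of bounding the explained variance by the entropy of the messages.

### C. Byzantine-Robust and Communication-Efficient DT

SOLON [15] gives the optimal replication for exact recovery within a restricted class of encoders. Robust estimation from compressed, disjoint data is studied in [16], [18]. The closest converse is that of Acharya, Sun and Zhang [17], who use transport in Hamming distance to analyze attacks on messages formed from independent samples. Our test functions are dual to such transport arguments. Lemma 5 is what allows us to use them for overlapping data and arbitrary encoders.

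## III. Problem Model

### A. DT Systems

The loss is $F=\frac1M\sum_{k=1}^M f_k$ on $\mathbb R^Q$, where $f_k$ is the loss on the $k$-th data subset. As in [1], each of the $N$ devices can access every subset and evaluates at most $d$ gradients per round. Unlike [1], we do not tie $M$ to $N$, so a subset may be a single example. At the current model $x$, write $g_k=\nabla f_k(x)$ and $\mu=\nabla F(x)$.

**Assumption 1.** For known $G\ge\beta>0$, we have $\|\mu\|\le G$ and $\|g_k-\mu\|\le\beta$ for all $k$.

### B. Byzantine Attacks

The adversary sees all gradients, the randomness of the round and the honest messages $m=(m_1,\dots,m_N)$. It then replaces at most $s$ messages. We assume $s\ge1$ and $\alpha=s/N\le\bar\alpha$ for a fixed $\bar\alpha<1/2$. We write $\operatorname{dist}(m,m')$ for the number of devices on which two message tuples differ.

### C. Communication Bottleneck

**Definition 1.** A *$(d,B)$-scheme* uses a random seed $\omega$, independent of the gradients, that contains all shared and private randomness. The seed determines sets $S_i$ of at most $d$ subsets. Device $i$ sends $m_i\in\{0,1\}^B$, an arbitrary function of $\omega$ and $(g_k)_{k\in S_i}$. From the received tuple $\tilde m$, the server outputs $\hat\mu(\omega,\tilde m)$.

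A *linear scheme* is defined in the same way, except that $m_i=\sum_{k\in S_i}a_{ik}(\omega)g_k\in\mathbb R^Q$, with scalar weights and infinite precision.

Compressing the message of a linear scheme cannot lower the optimal error, since the server could apply the compressor itself. Lower bounds for linear schemes therefore apply to encoders of the form used in LAD, Com-LAD, DRACO, DETOX and SOLON. Complex weights change only a constant.

### D. Objective

The error of a scheme is
$$
\mathcal E=\sup_{(g_k)}\ \mathbb E_\omega\ \sup_{\operatorname{dist}(\tilde m,m)\le s}\|\hat\mu(\omega,\tilde m)-\mu\|^2,
$$
where the gradients range over Assumption 1. Let $\mathcal E^*(d,B)$ and $\mathcal E^*_{\rm lin}(d)$ be the infima over the two classes in Definition 1.

Put $\Lambda=\lceil\log_2(2NdQG/\beta)\rceil$. The letter $C$ denotes large constants that depend only on $\bar\alpha$ and may change between occurrences. The constants $C_0,C_1,C_2$ are fixed, with $C_0$ and $C_1$ sufficiently large relative to $C_2$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\Lambda$.

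## IV. Proposed Method without Compressed Communication

Voting is accurate but expensive per coordinate. Spectral filtering is cheap, but accurate only in directions of small variance. SAC lets all parties agree, without interaction, on a small subspace that contains the directions of large variance, and votes only there. It has three components, which Com-SAC shares.

**Rounding.** Devices round each gradient coordinate to a multiple of $\eta=\beta/(NdQ)$. This moves $\mu$ by at most $\beta/(Nd)$ and at most doubles $\beta$ and $G$. For SAC and Com-SAC we may therefore assume that the gradients lie on this grid, so that a coordinate takes $O(\Lambda)$ bits. A *sample* is the gradient of a uniformly random subset, drawn from $\omega$ independently of all other draws.

**Anchors.** All devices evaluate the same $\lfloor d/4\rfloor+K$ samples. Let $\mathbf c$ be the average of the first $\lfloor d/4\rfloor$. Let $u_1,\dots,u_K$ be the remaining samples minus $\mathbf c$, and put
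$$
\hat\Sigma=\frac1K\sum_{j=1}^K u_ju_j^\top,\qquad\text{so that }\operatorname{tr}\hat\Sigma\le4\beta^2 .
$$
Device $i$ sends the $i$-th share of $(\mathbf c,u_1,\dots,u_K)$ under a Reed–Solomon code of length $N$ and dimension $N-2s$, as in [11], [15]. This costs $O(\Lambda(1+KQ/N))$ bits, and the server recovers the anchors exactly.

**Blocks.** A *block* is an average of $\ell$ samples. Each of $n$ blocks picks $r$ devices independently and uniformly, and a device evaluates every block that picked it. Let $\Gamma(J)$ be the set of devices picked by a set $J$ of blocks.

> **Algorithm 1: SAC**
>
> Set $K=\min\{N,\lfloor d/16\rfloor\}$, $r=\lceil C_0\Lambda\rceil$, $n=\lceil NK/r\rceil$ and $\ell=\lfloor d/(8(K+r))\rfloor$. Let $\Pi$ be the projector onto the span of $u_1,\dots,u_K$.
>
> 1. Device $i$ sends its anchor share and the average $z_i$ of $\lfloor d/4\rfloor$ samples of its own.
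> 2. For each of its blocks, it also sends $\langle u_1,y\rangle,\dots,\langle u_K,y\rangle$, where $y$ is the block minus $\mathbf c$.
> 3. For each block, the server takes a majority over the $r$ picks and computes $\Pi y$. It uses zero if this fails or if the norm exceeds $R_0=C_0\beta\sqrt{\Lambda/\ell}$. Let $\hat y$ be the average of these vectors.
> 4. The server applies CAF [4] to the vectors $(I-\Pi)z_i$ and obtains $\hat z$.
> 5. It outputs the projection of $\Pi\mathbf c+\hat y+\hat z$ onto the ball of radius $\beta$ around $\mathbf c$.

## V. Proposed Method with Compressed Communication

Com-SAC adapts the block size to the variance at every scale. It also replaces repetition by a sparse code, so that the devices holding a block share the cost of describing it.

Set
$$
W=\Big\lfloor\frac{B}{C_1\Lambda^2}\Big\rfloor,\quad K=\min\Big\{\Big\lfloor\frac d4\Big\rfloor,\Big\lfloor\frac{NW}{Q}\Big\rfloor\Big\},\quad r=\Big\lceil C_0\Lambda+\alpha\sqrt{N/W}\Big\rceil,\quad d'=\frac{d}{2\Lambda}.
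$$
Order an eigenbasis of $\hat\Sigma$ by decreasing eigenvalue, using a rule common to all parties. For $j=0,1,\dots$, the eigenvectors with indices in $[2^j,2^{j+1})$ form a *band*. There are at most $\Lambda$ bands. For a band with basis $U\in\mathbb R^{Q\times D}$, set
$$
b=\min\Big\{\frac{d'}8,\ \max\Big\{2C_0\Lambda,\frac{rW}{D}\Big\}\Big\},\quad n=\Big\lceil\frac{Nb}{r}\Big\rceil,\quad \ell=\Big\lfloor\frac{d'}{5b}\Big\rfloor,\quad p=\Big\lceil\frac{rW}{b}\Big\rceil. \tag{2}
$$
These numbers do not depend on the data. For each band, fix an assignment satisfying Lemma 2 and a code given by Lemma 3 below. With $h=\lfloor4C_2s/r\rfloor$, define for a tuple $X=(X_1,\dots,X_n)$ with mean $\bar X$
$$
\operatorname{res}(X)=\max_{|J|\le h}\Big\|\sum_{j\in J}(X_j-\bar X)\Big\|.
$$

> **Algorithm 2: Com-SAC**
>
> 1. Each device sends its anchor share. Steps 2–4 are carried out for every band, with separate samples.
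> 2. Let $y_j=U^\top(\text{block } j-\mathbf c)$. The seed provides independent uniform vectors $\sigma_{j1},\dots,\sigma_{jp}\in\{\pm1\}^D$. The *description* of block $j$ consists of the numbers $\langle\sigma_{ja},y_j\rangle$, rounded to multiples of $\eta$. A description $(t_1,\dots,t_p)$ represents the vector $X_j=\frac1p\sum_a t_a\sigma_{ja}$.
> 3. Each device encodes the descriptions of its blocks and sends the result.
> 4. Among all tuples of descriptions whose encoding agrees with at least $N-s$ received messages, the server picks one whose vectors $X'$ minimize $\operatorname{res}(X')$.
> 5. It outputs the projection of $\mathbf c+\sum_{\rm bands}U\bar X'$ onto the ball of radius $\beta$ around $\mathbf c$.

**Remark 1.** The square root in (1) comes from the choice of $r$. In units of $\beta^2/d$, replication raises the sampling error to $r/N$ and lowers the main attack term to $\alpha^2/(rB)$. The two balance at $r\approx\alpha\sqrt{N/B}$.

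## VI. Error and Convergence Analysis

The first four lemmas support the upper bounds. Let $\Sigma=\frac1M\sum_k(g_k-\mathbf c)(g_k-\mathbf c)^\top$, which dominates the covariance of a sample.

**Lemma 1.** With probability at least $1-1/(Nd)$, we have $\Sigma\preceq2\hat\Sigma+\lambda_0I$, where $\lambda_0=32\beta^2\ln(NdQ)/K$.

*Proof.* See Appendix A.

**Lemma 2.** There is a constant $C_2\ge2$ such that, if $n\le Nd$ and $r\ge C_2\Lambda$, the following hold with probability at least $1-1/(Nd)$.

1. Each device is picked by at most $2nr/N+C_2\Lambda$ blocks.
2. For every set of $s$ devices, at most $C_2s/r$ blocks have half or more of their picks in that set.
3. Every set $J$ of blocks satisfies $|\Gamma(J)|>(\frac12+\bar\alpha)N$ or $|\Gamma(J)|\ge r|J|/C_2$.

*Proof.* See Appendix B.

**Lemma 3.** Suppose that part 3 of Lemma 2 holds, that $nr\ge N$, and that each block carries a $q$-bit string with $2^q\ge\max\{n,4\}$. Then each device can encode the strings of its blocks into at most $C(qn/N+1)$ bits, in such a way that two tuples whose encodings differ on at most $2s$ devices differ in at most $h=\lfloor4C_2s/r\rfloor$ blocks.

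*Proof.* See Appendix C.

**Lemma 4.** Let $\xi_1,\dots,\xi_n$ be independent vectors with $\mathbb E\exp(|\langle u,\xi_j\rangle|/\tau)\le2$ for every unit vector $u$. Then
$$
\mathbb E\max_{|J|\le h}\Big\|\sum_{j\in J}\xi_j\Big\|^2\le C\tau^2h^2\ln^2(2n)+2\sum_j\mathbb E\|\xi_j\|^2 .
$$

*Proof.* See Appendix D.

The converse rests on the next lemma. A subset can affect a robust estimate only to the extent that it is both widely replicated and well described by the messages.

**Lemma 5.** Fix $\omega$. Let $Z_1,\dots,Z_M$ be independent square-integrable vectors, and let $m_i$ be a function of $(Z_k)_{k\in S_i}$. Put
$$
r_k=|\{i:k\in S_i\}|,\qquad v_k=\mathbb E\big\|\mathbb E[Z_k\mid m]-\mathbb EZ_k\big\|^2 .
$$
If $\varphi$ is bounded and $\|\varphi(m)-\varphi(m')\|\le\chi(\operatorname{dist}(m,m'))$ for a nondecreasing $\chi$, then
$$
\big|\mathbb E\langle\varphi(m),Z_k-\mathbb EZ_k\rangle\big|\le\chi(r_k)\sqrt{v_k}. \tag{3}
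$$
If all coordinates of the $Z_k$ are independent $\pm1$ variables and each $m_i$ has $B$ bits, then $\sum_kv_k\le2NB$. If the $Z_k$ are scalar Gaussians of variance one and each $m_i$ is a linear form in them, then $\sum_kv_k\le N$.

*Proof.* See Appendix E.

We now state the main results, all under Assumption 1.

**Theorem 1 (Error of SAC).** If $d\ge C\Lambda$, then SAC is a polynomial-time $(d,B)$-scheme with $B\le C(\Lambda Q+\Lambda^2\min\{N,d\}^2)$ and
$$
\mathcal E\le C\Lambda^2\,\frac{\beta^2}{d}\Big(\frac1N+\frac1d\Big).
$$

*Proof.* See Appendix F.

**Theorem 2 (Error of Com-SAC).** If $d\ge C\Lambda^2$ and $B\ge C\Lambda^2(1+Q/N)$, then Com-SAC is a $(d,B)$-scheme whose error is bounded by (1).

*Proof.* See Appendix G.

**Theorem 3 (Converse).** If $M\ge CNd$ and $B\ge\max\{1,Q/N\}$, then
$$
\mathcal E^*(d,B)\ge\frac{\beta^2}{Cd}\Big[\frac1N+\frac{\alpha Q}{NB}+\frac{\alpha}{\sqrt{NB}}+\frac{\alpha^2}{d}\Big].
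$$

*Proof.* See Appendix H.

The two bounds differ only by logarithms and by the factor $\alpha$ in the second term. That term is at most $1/N$ when $B\ge Q$, which gives the following.

**Corollary 1.** Assume the conditions of Theorems 2 and 3. If $\alpha$ is a positive constant, or if $B\ge Q$, then (1) is the minimax error up to powers of $\Lambda$. For constant $\alpha$, the optimal speedup is
$$
\tilde\Theta\big(\min\{N,\ NB/Q,\ \sqrt{NB},\ d\}\big).
$$

**Theorem 4 (Linear schemes).** Let $\Psi=\frac1N+\frac{\alpha}{\sqrt N}+\frac{\alpha^2}{d}$. If $M\ge CNd$ and $d\ge C\Lambda$, then for every $Q$,
$$
\frac{\beta^2\Psi}{Cd\ln(2Nd)}\le\mathcal E^*_{\rm lin}(d)\le\tilde O\Big(\frac{\beta^2\Psi}{d}\Big).
$$

*Proof.* See Appendices H and I.

The reason for the gap between Theorems 2 and 4 is that a weighted sum treats all coordinates alike. If the gradients vary in only one direction, then $Q-1$ of its coordinates carry nothing. The anchors let the devices spend those coordinates on protecting that direction.

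**Remark 2.** The mean-square heterogeneity bound used in [1] would not suffice for these upper bounds. Let $M\ge10Nd$ and $\pi=\alpha/(10d)$. Give a random set of $\lfloor\pi M\rfloor$ subsets the gradient $\beta e_1/\sqrt\pi$, and give the others zero. With probability at least $0.9$, at most $s$ devices read a nonzero gradient, and the adversary can imitate the all-zero instance. The two means differ by at least $\beta\sqrt\pi/2$, so every scheme has error $\Omega(\alpha\beta^2/d)$.

Finally, we turn to training.

**Assumption 2.** The loss $F$ is $L$-smooth, $F(x^0)-\inf F\le\Delta$, and Assumption 1 holds at every $x$. The adversary does not know the seeds of future model updates.

**Corollary 2 (Convergence).** Let Assumption 2 and the conditions of Theorem 2 hold, with $NT$ in place of $N$ in $\Lambda$. Put $V=\beta^2(1+Q/B)/(Nd)$. In $T$ rounds, with a Byzantine set that may change in every round, gradient descent with Com-SAC returns a model $\hat x$ with
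$$
\mathbb E\|\nabla F(\hat x)\|^2\le\tilde O\Big(\frac{L\Delta+V}{T}+\sqrt{\frac{L\Delta V}{T}}+\frac{\alpha^2\beta^2}{d\,\min\{d,B\}}\Big).
$$

*Proof.* Hold the model fixed for $R$ rounds, and treat these rounds as one round with $NR$ devices, of which at most $sR$ are Byzantine. Since $\alpha/\sqrt{NRB}\le1/(NR)+\alpha^2/B$, Theorem 2 gives an error
$$
\mathcal E_R=\tilde O\Big(\frac VR+\frac{\alpha^2\beta^2}{d\min\{d,B\}}\Big).
$$
Smoothness gives $F(x-\hat\mu/L)\le F(x)-(\|\mu\|^2-\|\hat\mu-\mu\|^2)/(2L)$. Sum this over $\lfloor T/R\rfloor$ updates, and let $\hat x$ be a uniformly chosen query point. Then $\mathbb E\|\nabla F(\hat x)\|^2\le4L\Delta R/T+\mathcal E_R$. Take $R=\min\{T,\lceil\sqrt{VT/(L\Delta)}\rceil\}$. ∎

## VII. Conclusions

For one-round DT with bounded heterogeneity, a large dataset and a constant Byzantine fraction, we determined the trade-off between load, message length and error up to logarithmic factors, in the range of Corollary 1. Weighted sums of gradients have speedup at most about $\sqrt N$. Codes that adapt to the gradient covariance reach about $N$ with comparable messages when $Q,d\ge N$. Two questions remain: whether the whole trade-off can be attained in polynomial time, and whether the factor $\alpha$ can be removed from the compression term in Theorem 3.

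## Appendix A: Proof of Lemma 1

We use the matrix Chernoff bound [19]. If independent positive semidefinite $Q\times Q$ matrices have norm at most $R$ and their sum has mean $I$, then the sum dominates $I/2$ except with probability at most $Qe^{-1/(8R)}$.

Condition on $\mathbf c$ and let $A=(\Sigma+\lambda_0I)^{-1/2}$. The matrices $Au_ju_j^\top A/K$ have norm at most $R=4\beta^2/(K\lambda_0)=1/(8\ln(NdQ))$. Split the deterministic matrix $\lambda_0A^2$ into equal pieces of norm at most $R$. The sum of all these matrices is $A(\hat\Sigma+\lambda_0I)A$, and its mean is $I$. Hence $\hat\Sigma+\lambda_0I\succeq(\Sigma+\lambda_0I)/2$ except with probability $1/(Nd)$. ∎

## Appendix B: Proof of Lemma 2

A device receives a binomial number of picks with mean $nr/N$. By the Chernoff bound and a union bound, part 1 fails with probability at most $1/(3Nd)$ for large $C_2$.

Let $(a,a')$ be $(\bar\alpha,\frac12)$ or $(\frac12+\bar\alpha,1)$. Fix a set of $t$ devices with $0<\pi=t/N\le a$. A block has at least $a'r$ picks in this set with probability at most
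$$
e^{-r\,\mathrm{KL}(a'\|\pi)}\le(\pi/e)^{cr}.
$$
Such a constant $c>0$ exists because $\mathrm{KL}(a'\|\pi)/\ln(e/\pi)$ is continuous and positive on $(0,a]$ and tends to $a'$ at zero.

Put $j=\lfloor4t/(cr)\rfloor+1$. For large $C_2$ we have $\ln n\le cr/4$. The probability that some set of $t$ devices has $j$ such blocks is therefore at most
$$
(e/\pi)^t\,n^j\,(\pi/e)^{crj}\le(\pi/e)^{crj/2}\le e^{-cr/2}.
$$
The sum over $t$ is at most $1/(3Nd)$. Take $C_2\ge4/c$. The first pair $(a,a')$ gives part 2. The second pair, applied to the set $\Gamma(J)$, gives part 3. ∎

## Appendix C: Proof of Lemma 3

Put $\zeta=\frac12-\bar\alpha$. Let $|J|>4C_2s/r$ and $\Gamma=\Gamma(J)$. By part 3 of Lemma 2, one of the following holds:
$$
|\Gamma|-2s\ge\zeta N\ \text{ and }\ |\Gamma|\ge\frac N2,\qquad\text{or}\qquad|\Gamma|-2s\ge\frac{|\Gamma|}2\ge\frac{r|J|}{2C_2}. \tag{4}
$$
In both cases $|\Gamma|-2s\ge\zeta|\Gamma|$. Since $|J|\le n$ and $1/r\le n/N$, both cases also give $|J|\le C_2(n/N)|\Gamma|$.

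Let each device apply an independent uniformly random $\mathbb F_2$-linear map to its strings, with $w=\lceil(1+3C_2qn/N)/\zeta\rceil$ output bits. Fix a difference of two tuples that is nonzero exactly on the blocks in $J$. Each device in $\Gamma$ maps it to zero independently with probability $2^{-w}$. The probability that at most $2s$ devices have a nonzero output is thus at most
$$
2^{|\Gamma|}\,2^{-w\zeta|\Gamma|}\le2^{-3q|J|}.
$$
There are at most $(n2^q)^j\le2^{2qj}$ differences with $|J|=j$. The total failure probability is at most $\sum_{j\ge1}2^{-qj}<1$, so a suitable code exists. ∎

## Appendix D: Proof of Lemma 4

Assume $h\ge1$ and fix $J$. Add its vectors in increasing order of index. Let $S$ be the partial sum before $\xi_j$ is added, and put $A_j=|\langle S/\|S\|,\xi_j\rangle|$, with $A_j=0$ if $S=0$. Then
$$
\|S+\xi_j\|^2\le(\|S\|+A_j)^2+\|\xi_j\|^2 .
$$
Induction, using the triangle inequality in $\mathbb R^2$, gives
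$$
\Big\|\sum_{j\in J}\xi_j\Big\|\le\sum_{j\in J}A_j+\Big(\sum_{j\in J}\|\xi_j\|^2\Big)^{1/2}.
$$
Each $\xi_j$ is independent of the preceding partial sum, so $\mathbb E\exp(\sum_{j\in J}A_j/\tau)\le2^h$. There are at most $(n+1)^h$ sets $J$. Hence the maximum of $\sum_{j\in J}A_j$ over $J$ exceeds $\tau(h\ln(2n+2)+x)$ with probability at most $e^{-x}$. Integrate this tail, and bound the second sum by the sum over all $j$. ∎

## Appendix E: Proof of Lemma 5

Form $m^{(k)}$ from $m$ by setting to zero the messages of the $r_k$ devices that read subset $k$. The tuple $m^{(k)}$ is a function of $m$, and it is independent of $Z_k$. Therefore
$$
\mathbb E\langle\varphi(m),Z_k-\mathbb EZ_k\rangle=\mathbb E\big\langle\varphi(m)-\varphi(m^{(k)}),\ \mathbb E[Z_k\mid m]-\mathbb EZ_k\big\rangle .
$$
The Cauchy–Schwarz inequality gives (3).

For a $\pm1$ coordinate $Z_{kj}$, Pinsker's inequality gives $\mathbb E(\mathbb E[Z_{kj}\mid m]-\mathbb EZ_{kj})^2\le2I(Z_{kj};m)$, with information in nats. By independence, $\sum_{k,j}I(Z_{kj};m)\le H(m)\le NB$.

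In the Gaussian case, $\mathbb E[Z\mid m]-\mathbb EZ=P(Z-\mathbb EZ)$, where $P$ projects onto the span of the $N$ linear forms. Thus $\sum_kv_k=\operatorname{tr}P\le N$. ∎

## Appendix F: Proof of Theorem 1

By McDiarmid's inequality, an average $\bar g$ of $j$ samples satisfies
$$
\Pr\big(\|\bar g-\mu\|>(1+x)\beta/\sqrt j\big)\le e^{-x^2/2}. \tag{5}
$$
Since $\|\mathbf c-\mu\|\le\beta$, the final projection never increases the error, and it caps the squared error at $4\beta^2$. Events of probability $O(1/(Nd))$ may therefore be ignored. If part 1 of Lemma 2 fails, which all parties can see from $\omega$, the blocks are skipped and the server outputs $\mathbf c$.

*Resources.* A device holds at most $2(K+r)\le C\Lambda K$ blocks, which contain at most $d/4$ samples in total. Its load is thus at most $d$. Every transmitted number is represented exactly with $O(\Lambda)$ bits, which gives the bound on $B$. Also, $\ell\ge d/(C\Lambda K)$.

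*The voted part.* By (5), all true vectors $y$ have norm at most $R_0$, except with probability $1/(Nd)$. By Lemma 2, at most $C_2s/r$ blocks are decoded wrongly, each by at most $2R_0$. The mean squared error of $\hat y$ as an estimate of $\Pi(\mu-\mathbf c)$ is therefore at most
$$
C\Big(\frac{R_0\,s}{rn}\Big)^2+\frac{2\beta^2}{n\ell}\le C\Lambda^2\frac{\beta^2}{d}\Big(\frac1K+\frac1N\Big).
$$

*The filtered part.* CAF [4] runs in polynomial time and has the following guarantee. For any $N-s$ of its inputs, with mean $\bar z$ and empirical covariance $S$,
$$
\|\hat z-\bar z\|^2\le\frac{6s}{N-s}\Big(1+\frac{s}{N-2s}\Big)^2\lambda_{\max}(S).
$$
Let $\xi_i=(I-\Pi)(z_i-\mu)$, computed from the true averages, and put $\lambda^*=\|\frac1N\sum_i\xi_i\xi_i^\top\|$. For $N-s$ honest inputs, both $\lambda_{\max}(S)$ and $\|\bar z-(I-\Pi)\mu\|^2$ are at most $2\lambda^*$. The squared error of $\hat z$ is thus at most $C\lambda^*$.

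On the event of Lemma 1, and given the anchors, $\mathbb E\xi_i\xi_i^\top\preceq(C\lambda_0/d)I$, because $(I-\Pi)\hat\Sigma=0$. Independent positive semidefinite $Q\times Q$ matrices satisfy [20]
$$
\mathbb E\Big\|\sum_iT_i\Big\|\le2\Big\|\sum_i\mathbb ET_i\Big\|+C\ln(2Q)\,\mathbb E\max_i\|T_i\| .
$$
Together with (5), this gives $\mathbb E\lambda^*\le C\lambda_0/d+C\Lambda^2\beta^2/(Nd)$. The theorem follows from $1/K\le C(1/N+1/d)$. ∎

## Appendix G: Proof of Theorem 2

*Resources.* The hypotheses give $W,K\ge1$ and $2C_0\Lambda\le b\le d'/8$. Hence $Nb\ge r$, so that
$$
\frac{Nb}{r}\le n\le\frac{2Nb}{r},\qquad\ell\ge\frac{d'}{10b},\qquad\frac hn\le\frac{4C_2\alpha}{b}\le\frac12 . \tag{6}
$$
By Lemma 2, a device holds at most $5b$ blocks per band, and so at most $d'$ samples per band. With the anchors, its load is at most $d$.

A description has $q=\Theta(p\Lambda)$ bits. Since $b\le2rW$, we have $pb/r\le W+b/r\le3W$. Lemma 3 therefore uses $O(\Lambda W)$ bits per band. The anchors use $O(\Lambda W)$ bits. The total is $O(\Lambda^2W)$, which is at most $B$ for large $C_1$.

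*Decoding.* Fix a band and put $\nu=U^\top(\mu-\mathbf c)$. The true tuple $X$ is a candidate in step 4, so $\operatorname{res}(X')\le\operatorname{res}(X)$. By Lemma 3, $X'$ and $X$ agree outside a set $J$ with $|J|\le h$. Thus
$$
(n-|J|)(\bar X'-\bar X)=\sum_{j\in J}(X'_j-\bar X')-\sum_{j\in J}(X_j-\bar X),
$$
which gives $\|\bar X'-\bar X\|\le4\operatorname{res}(X)/n$. For every attack, it follows that
$$
\|\bar X'-\nu\|\le3\|\bar X-\nu\|+\frac4n\max_{|J|\le h}\Big\|\sum_{j\in J}(X_j-\nu)\Big\|. \tag{7}
$$
Rounding moves each $X_j$ by at most $\beta/(Nd)$, and hence moves the right side by at most $5\beta/(Nd)$. We ignore it from now on.

*Tails.* Condition on anchors that satisfy Lemma 1. The remaining anchors contribute at most $4\beta^2/(Nd)$ to the error, because of the final projection.

The first eigenvector of the band has index at least $D$, so the eigenvalues of $\hat\Sigma$ in the band are at most $4\beta^2/D$. A sample therefore has variance at most $\lambda=8\beta^2/D+\lambda_0$ in every unit direction of the band. Write $X_j-\nu=(y_j-\nu)+(X_j-y_j)$ and treat the two parts separately.

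- By Bernstein's inequality, the centered vectors $y_j-\nu$ satisfy the hypothesis of Lemma 4 with $\tau^2=C(\lambda/\ell+\beta^2/\ell^2)$. Their second moments are at most $\beta^2/\ell$.
- Condition further on all $y_j$, and let $Y=\max_j\|y_j\|$. For a unit vector $u$, the product $\langle\sigma_{ja},u\rangle\langle\sigma_{ja},y_j\rangle$ has mean $\langle u,y_j\rangle$ and sub-exponential norm at most $CY$. By Bernstein's inequality for sub-exponential variables [21], the centered vectors $X_j-y_j$ satisfy the hypothesis of Lemma 4 with $\tau^2=CY^2/p$. Their second moments are at most $DY^2/p$.

Applying (5) to the blocks and to $\mathbf c$ gives $\mathbb EY^2\le C\Lambda\beta^2/\ell$, where the expectation includes the anchors. By (6), (7) and Lemma 4, the band contributes a mean squared error of
$$
\tilde O\Big(\frac{\alpha^2}{b^2}\Big[\frac\lambda\ell+\frac{\beta^2}{\ell^2}+\frac{\beta^2}{\ell p}\Big]+\Big(1+\frac Dp\Big)\frac{\beta^2}{n\ell}\Big). \tag{8}
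$$

*Substitution.* From (2) and (6),
$$
b\ell=\tilde\Omega(d),\quad n\ell=\tilde\Omega\Big(\frac{Nd}r\Big),\quad bp\ge rW,\quad bD\ge\min\Big\{rW,\frac{d'}8\Big\},\quad\frac Dp\le1+\frac{2C_0\Lambda Q}{rW}.
$$
Hence (8) is
$$
\tilde O\Big(\frac{\beta^2}{d}\Big[\frac{\alpha^2}{rW}+\frac{\alpha^2}{d}+\frac{\alpha^2}{K}+\frac rN+\frac{Q}{NW}\Big]\Big).
$$
We have $1/K\le C(1/d+Q/(NW))$. By the choice of $r$, both $\alpha^2/(rW)$ and $r/N$ are at most $\alpha/\sqrt{NW}+C\Lambda/N$. Finally, $W=\tilde\Theta(B)$. Summing over the at most $\Lambda$ orthogonal bands gives (1). ∎

## Appendix H: Proof of Theorem 3 and of the Lower Bound in Theorem 4

Fix a scheme with error $\mathcal E$. For every seed, $\sum_kr_k\le Nd$.

### 1. The terms that do not involve $Q$

For $\theta\in[0,\frac12]$, draw independent scalars $Z_k$ with mean $\theta$ as follows.

- For a $(d,B)$-scheme, let $Z_k\in\{\pm1\}$ and $g_k=\kappa Z_ke_1$, with $\kappa=\beta/2$.
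- For a linear scheme, let $Z_k\sim\mathcal N(\theta,1)$. Let $g_k$ be $\kappa e_1$ times $Z_k$ clipped to $[-T_0,T_0]$, where $T_0=C\sqrt{\ln(2Nd)}$ and $\kappa=\beta/(2T_0)$.

Assumption 1 holds in both cases. Let $c_0$ be a small absolute constant. If $M\ge Nd/c_0$ and the constant in $T_0$ is large, then $\mathbb E(\mu_1/\kappa-\theta)^2\le2c_0/(Nd)$. Hence $\hat\theta=\hat\mu_1/\kappa$ estimates $\theta$, under the worst attack, with mean squared error at most
$$
\varepsilon^2=2\mathcal E/\kappa^2+4c_0/(Nd).
$$

Put $\theta_1=20\varepsilon$, and suppose first that $\theta_1\le\frac12$. Say that the scheme fails if some attack makes $|\hat\theta-\theta|\ge\theta_1/2$. By Markov's inequality, we can fix $\omega$ so that the failure probabilities at $\theta=0$ and $\theta=\theta_1$ sum to at most $0.02$.

In the linear case, a value read by some device is clipped with probability at most $0.01$. We therefore compute the messages from the unclipped values, and the sum of the failure probabilities stays at most $0.04$.

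Let $\mathcal A=\{m:\hat\theta(m)<\theta_1/2\}$ and
$$
\varphi(m)=\min\Big\{1,\frac{\operatorname{dist}(m,\mathcal A)}{s+1}\Big\}.
$$
For real messages and a Borel decoder, this function is universally measurable. When the scheme does not fail, $\varphi(m)=0$ at $\theta=0$ and $\varphi(m)=1$ at $\theta=\theta_1$. So $\mathbb E_{\theta_1}\varphi-\mathbb E_0\varphi\ge0.9$.

Put $\gamma_k=|\mathbb E_\theta[\varphi(m)(Z_k-\theta)]|$. The score of $Z_k$ is $(Z_k-\theta)/(1-\theta^2)$ in the first case and $Z_k-\theta$ in the second. Hence
$$
\Big|\frac{d}{d\theta}\mathbb E_\theta\varphi\Big|\le\frac43\sum_k\gamma_k .
$$
Bessel's inequality gives $\sum_k\gamma_k^2\le1$. Lemma 5 gives $\gamma_k\le r_k\sqrt{v_k}/s$. Here $v_k\le1$ and $\sum_kv_k\le v$, with $v=2NB$ in the first case and $v=N$ in the second.

We bound $\sum_k\gamma_k$ in three ways. At most $Nd$ terms are nonzero, so $\sum_k\gamma_k\le\sqrt{Nd}$. Next, $\sum_k\gamma_k\le\sum_kr_k/s\le d/\alpha$. Finally, Hölder's inequality with exponents $4,2,4$ gives
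$$
\sum_k\gamma_k\le\sum_k\gamma_k^{1/2}\Big(\frac{r_k}s\Big)^{1/2}v_k^{1/4}\le\Big(\frac d\alpha\Big)^{1/2}v^{1/4}.
$$
Integrating over $[0,\theta_1]$, we obtain
$$
\varepsilon^2\ge c\,\max\Big\{\frac1{Nd},\ \frac{\alpha^2}{d^2},\ \frac{\alpha}{d\sqrt v}\Big\}
$$
for an absolute $c>0$. This also holds if $\theta_1>\frac12$, since the maximum is at most one. Choosing $c_0=c/8$ shows that $\mathcal E$ is at least $c\kappa^2/4$ times this maximum. This proves the lower bound in Theorem 4 and three of the four terms in Theorem 3.

### 2. The compression term

Let $Z_k\in\{\pm1\}^Q$ have independent coordinates with mean vector $\theta$, and let $g_k=\kappa Z_k$ with $\kappa=\beta/(2\sqrt Q)$. Put
$$
\varepsilon^2=2\mathcal E/\kappa^2+2Q/M,\qquad\rho=10^4\varepsilon,\qquad a=\rho/\sqrt Q .
$$
Suppose first that $a\le\frac12$. Draw $\theta$ uniformly from $\Theta=[-a,a]^Q$, which has diameter $2\rho$. Let $\hat\theta$ be the projection of $\hat\mu/\kappa$ onto $\Theta$. Fix $\omega$ so that the mean squared error of $\hat\theta$ under the worst attack is at most $\varepsilon^2$.

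*Smoothing the estimator.* Let $\delta=\rho/20$. Call $m$ *good* if changing at most $s$ messages moves $\hat\theta(m)$ by at most $\delta$. If $m$ is not good, some attack causes an error above $\delta/2$. This has probability at most $4\varepsilon^2/\delta^2$. For good $m$ and $m'$, the cases $\operatorname{dist}(m,m')\le s$ and $\operatorname{dist}(m,m')>s$ together give
$$
\|\hat\theta(m)-\hat\theta(m')\|^2\le\delta^2+4\rho^2\operatorname{dist}(m,m')/s .
$$

By concatenating scaled indicator vectors of the $N$ messages, choose an embedding $\iota$ with $\|\iota(m)-\iota(m')\|^2=4\rho^2\operatorname{dist}(m,m')/s$. Let $(o_m)$ be orthonormal vectors indexed by the message tuples. The map $(\iota(m),\delta o_m)\mapsto\hat\theta(m)$ is then $1$-Lipschitz on the good tuples.

Kirszbraun's theorem [22] states that a $1$-Lipschitz map from a subset of one Euclidean space into another extends to a $1$-Lipschitz map on the whole space. Let $\varphi(m)$ be the value of such an extension at $(\iota(m),0)$, projected onto $\Theta$. Then, for all $m$ and $m'$,
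$$
\|\varphi(m)-\varphi(m')\|\le2\rho\sqrt{\operatorname{dist}(m,m')/s}, \tag{9}
$$
and $\|\varphi(m)-\hat\theta(m)\|\le\delta$ for good $m$. Consequently,
$$
\mathbb E\|\varphi-\theta\|^2\le2\varepsilon^2+2\delta^2+16\rho^2\varepsilon^2/\delta^2\le\rho^2/100 .
$$
Since $\mathbb E\|\theta\|^2=\rho^2/3$, the Cauchy–Schwarz inequality gives $\mathbb E\langle\varphi,\theta\rangle\ge\rho^2/4$.

*Bounding the correlation.* We integrate by parts in each $\theta_j$, as in fingerprinting arguments [23]:
$$
\mathbb E\langle\varphi,\theta\rangle=\sum_j\mathbb E\Big[\frac{a^2-\theta_j^2}{2}\,\partial_j\mathbb E_\theta\varphi_j\Big]=\mathbb E\sum_k\mathbb E_\theta\big\langle A_\theta\varphi(m),Z_k-\theta\big\rangle .
$$
Here $A_\theta$ is diagonal, with entries $(a^2-\theta_j^2)/(2(1-\theta_j^2))\in[0,a^2/2]$. For each fixed $\theta$, apply Lemma 5 to $A_\theta\varphi$, using (9). This gives
$$
\frac{\rho^2}4\le a^2\rho\ \mathbb E\sum_k\sqrt{\frac{r_kv_k}{s}}\le\frac{\rho^3}{Q}\sqrt{\frac{2NdB}{\alpha}},
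$$
so $\rho^2\ge\alpha Q^2/(32NdB)$.

If instead $a>\frac12$, then $\rho^2>Q/4$, and the same inequality holds because $B\ge Q/N$. In both cases,
$$
\mathcal E+\frac{\beta^2}{4M}\ge\frac{\beta^2\alpha Q}{CNdB}.
$$
Part 1 gives $\beta^2/M\le C\mathcal E$, which completes the proof. ∎

## Appendix I: Proof of the Upper Bound in Theorem 4

Let $\zeta=\frac12-\bar\alpha$. If $N<2/\zeta$, let all devices send the same average of $d$ samples and take the majority. Otherwise set
$$
n=\lfloor\zeta N/2\rfloor,\qquad r=\big\lceil C_0\Lambda+\min\{\alpha\sqrt N,d/4\}\big\rceil,\qquad\ell=\lfloor d/r\rfloor,
$$
and fix an assignment that satisfies Lemma 2. A device holds at most $r$ blocks. It sends one linear combination of them.

We claim that, for generic real weights, two tuples of blocks whose messages differ on at most $2s$ devices differ in at most $h=\lfloor4C_2s/r\rfloor$ blocks. After applying a generic linear functional, it is enough to consider scalar blocks.

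Fix $J$ with $|J|>h$, and remove any $2s$ devices. By (4), at least $|J|$ devices of $\Gamma(J)$ remain. For a vector with support exactly $J$, each of these devices outputs zero only under one nontrivial linear condition on its own weights. Up to scaling, such vectors form a manifold of dimension $|J|-1$. The weights for which some such vector meets all the conditions thus lie in the image of a manifold of lower dimension, which is a null set. There are finitely many choices of $J$ and of the removed devices, so the claim follows.

The server decodes as in step 4 of Algorithm 2, with the blocks themselves as the $X_j$. The minimum exists because $\operatorname{res}$ is a seminorm and the candidates form a finite union of affine spaces. We have $h/n\le C\alpha/r\le\frac12$, so (7) holds with $\nu=\mu$. Lemma 4, with $\tau^2=C\beta^2/\ell$, gives
$$
\mathcal E=\tilde O\Big(\frac{\alpha^2\beta^2}{r^2\ell}+\frac{\beta^2}{n\ell}\Big)=\tilde O\Big(\frac{\beta^2}{d}\Big[\frac{\alpha^2}{r}+\frac rN\Big]\Big)=\tilde O\Big(\frac{\beta^2\Psi}{d}\Big).\qquad∎
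$$
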